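# A short proof of linear convergence for graduated descent in self-supervised clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformed copies of the data can speed up self-supervised clustering by adding curvature to the loss. The main theorem of Kumar et al. (2020) quantifies this for a family of non-convex losses: graduated descent reaches the global optimum at a linear rate set by the combined curvature of the original and transformed data. We prove the theorem from one elementary contraction lemma and an induction on a single distance. We obtain the stated inequality, with its exact constants, for every run of at least three stages. We show that it is false for runs of one or two stages, and we give a bound with a better exponent that holds for all runs. The same lemma gives their convex theorem with a squared contraction factor.

## 1. Introduction

Self-supervised clustering methods often train on a data set together with transformed copies of it. Kumar et al. (2020) ask what this does to the optimizer. In their model the original data contribute strong convexity $\mu$, and the transformed data contribute a further $\kappa$. Their main result, Theorem 4.3, concerns losses that have this curvature only locally and only after smoothing. It states that graduated descent converges linearly at a rate governed by $\mu+\kappa$.

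Their proof passes through two other theorems, five lemmas and a corollary. Several of these are routine. The substantial parts are a descent estimate on function values, an induction that maintains both proximity and convexity over the decision set, and a conversion between accuracy, stages and steps. We use no descent estimate, we never check convexity over the decision set, and we read the rate off a single product. Our contributions are:

- A short, self-contained proof of the non-convex theorem. All of it is in Appendices A.1 and A.3.
- A better exponent in the rate, and a proof that uses convexity only within radius $9\delta/8$ of the smoothed optimum, in place of $3\delta$.
- The convex theorem, as an immediate consequence of the same lemma.
- Counterexamples to the original statement in the cases that our statement leaves out.

## 2. Related Work

Hazan, Levy and Shalev-Shwartz (2016) introduce $\sigma$-nice functions and the graduated scheme studied here, with projected stochastic steps. The idea that each stage ends at a good starting point for the next is theirs, and we keep it. Kumar et al. (2020) adapt their induction to exact gradients and augmented losses. This is the closest work, and we know of no later proof of its theorem. Its final calculation uses $\delta_{M+1}=\delta_1/1.5^M$ although the algorithm halves $\delta$, and it bounds a diameter by the corresponding radius. We therefore derive the constants afresh.

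Sato and Iiduka (2023; 2025) relax niceness and analyze smoothing by stochastic gradient noise. They bound the drift of the optimum by $\delta_m-\delta_{m+1}$, which is the form of centering behind our nested balls. Gargiani et al. (2020) track function values along a homotopy under a local Polyak–Łojasiewicz condition. Yi et al. (2026) treat multi-stage smoothing with biased, noisy gradients. These works analyze different algorithms and do not give the inequality considered here.

Simonetto (2017) analyzes time-varying convex problems by viewing the projected gradient step as a contraction with a drifting fixed point. We apply that viewpoint locally. Proving contraction through the Hessian is classical (Polyak, 1987; Garrigos and Gower, 2023, Section 3.2). It normally requires second derivatives. Here they exist automatically, because averaging over a ball gains one derivative, a fact used by Flaxman, Kalai and McMahan (2005). We prove both facts below.

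## 3. Background and Definitions

### 3.1 Problem Setting

Let $X_1,\dots,X_N$ be the data, $g$ a transform, and $f(x,w)$ a clustering loss, continuous in the parameter $w\in\mathbb R^d$. With $N'$ transformed points added, the objective is $F^+=F+F_g$, where
$$
F(w)=\frac1{N+N'}\sum_{i=1}^N f(X_i,w),\qquad F_g(w)=\frac1{N+N'}\sum_{j=1}^{N'} f(g(X_j),w).
$$
In the non-convex setting we minimize $F^+$ over a compact convex set $\mathcal K$ of positive diameter.

### 3.2 Definitions and Notations

**Notation.** $B(w,r)$ is the closed Euclidean ball of radius $r$ about $w$. The step size is $\eta$, and
$$
\sigma=\mu+\kappa,\qquad q=1-\eta\sigma .
$$

**Definition 3.1 (Smoothing).** For $\delta>0$ and $u$ uniform on $B(0,1)$,
$$
\hat h_\delta(w)=\mathbf E\,h(w+\delta u),\qquad \operatorname{GradOp}(h,w,\delta)=\mathbf E\,\nabla h(w+\delta u).
$$

## 4. Graduated Descent – Analytical Insights

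We begin with the assumption and the lemma shared by both settings. We then treat convex losses, non-convex losses, and the limits of the non-convex statement. Proofs are in Appendix A.

**Assumption 1-$\mathcal A$ (Lipschitz Smooth Gradient).** $\nabla F^+$ is $L$-Lipschitz on $\mathbb R^d$, and $0<\eta\le 1/L$.

**Lemma 4.1 (Contraction).** *Under Assumption 1-$\mathcal A$, suppose $\hat F^+_\delta$ is $\sigma$-strongly convex on a ball $B$. Then the map*
$$
G_\delta(w)=w-\eta\operatorname{GradOp}(F^+,w,\delta)
$$
*satisfies $\|G_\delta(v)-G_\delta(w)\|\le q\|v-w\|$ for all $v,w\in B$.*

### 4.1 Convex Loss Settings

**Assumption 2-$\mathcal A$ (Strong Convexity).** On $\mathbb R^d$, $F$ is $\mu$-strongly convex and $F_g$ is $\kappa$-strongly convex, with $\mu,\kappa>0$.

**Theorem 4.1 (Convex Convergence).** *Under Assumptions 1-$\mathcal A$ and 2-$\mathcal A$, let $W^*$ minimize $F^+$ and let $W^{t+1}=W^t-\eta\nabla F^+(W^t)$. Then*
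$$
\|W^t-W^*\|^2\le q^{2t}\,\|W^0-W^*\|^2 .
$$

This implies Theorem 4.2 of Kumar et al., which has $q^t$ in place of $q^{2t}$.

### 4.2 Non-Convex Loss Settings

**Assumption 3-$\mathcal A$ (Unique Global Optimum).** $F^+$ has exactly one minimizer $w^*$ over $\mathcal K$.

**Assumption 3-$\mathcal B$ (Niceness with Positive Self-Supervision).** There are $\mu,\kappa>0$ such that the following hold for every $\delta>0$. All minimizers are taken over $\mathcal K$.

1. Each minimizer of $\hat F^+_\delta$ lies within $\delta/2$ of a minimizer of $\hat F^+_{\delta/2}$.
2. $\hat F_\delta$ is $\mu$-strongly convex on $B(w^*_\delta,3\delta)$, where $w^*_\delta$ is its minimizer.
3. $(\hat F_g)_\delta$ is $\kappa$-strongly convex on the same ball.
4. The transform leaves the smoothed optimum in place: the minimizer of $\hat F^+_\delta$ is also $w^*_\delta$.

Item 4 is the form in which Kumar et al. use positive self-supervision, and their assumption denotes both minimizers by $w^*_\delta$.

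> **Algorithm 1** (graduated descent; Kumar et al., Algorithms 1 and 2).
> Take $w_1\in\mathcal K$ and $\delta_1=\operatorname{diam}\mathcal K$. For $m=1,\dots,M$:
>
> 1. Put $\mathcal K_m=\mathcal K\cap B(w_m,1.5\delta_m)$ and $D_m=\operatorname{diam}\mathcal K_m$.
> 2. Put $T_m=2\ln\big(\delta_m/(4D_m)\big)/\ln q$.
> 3. Starting at $w_m$, repeat $w\leftarrow\Pi_m G_{\delta_m}(w)$ for $\lceil T_m\rceil$ steps. Call the result $w_{m+1}$.
> 4. Put $\delta_{m+1}=\delta_m/2$.
>
> Return $w_{M+1}$.

We take $q>0$ so that $T_m$ is defined. As in the original proof, $T_{\rm total}=\sum_{m=1}^M T_m$. Our proof covers two choices of $\Pi_m$:

- $\Pi_m$ is the projection onto $\mathcal K_m$, as in Hazan et al. No further condition is needed.
- $\Pi_m$ is the identity, as printed by Kumar et al. Here the smoothed optima must be stationary points, which holds for example when they are interior to $\mathcal K$. The original proof uses this when it applies its unconstrained convex theorem to each stage.

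**Theorem 4.2 (Non-Convex Convergence).** *Let Assumptions 1-$\mathcal A$, 3-$\mathcal A$ and 3-$\mathcal B$ hold, and let $w_1\in\mathcal K$ be arbitrary. For every $M\ge3$,*
$$
\|w_{M+1}-w^*\|\le\delta_1\big(1-\eta(\mu+\kappa)\big)^{\frac{T_{\rm total}}{2(\ln6/\ln1.5)}}. \tag{1}
$$
*For every $M\ge1$,*
$$
\|w_{M+1}-w^*\|\le\tfrac{17}{16}\,\delta_M\le 1.7\,\delta_1\big(1-\eta(\mu+\kappa)\big)^{\frac{T_{\rm total}}{2\log_2 12}}. \tag{2}
$$

Inequality (1) is the conclusion of Theorem 4.3 of Kumar et al. Inequality (2) decays faster, since $\log_2 12\approx3.58$ while $\ln6/\ln1.5\approx4.42$. Informally, each stage halves the error bound at a cost of at most $\lceil 2\ln12/\ln(1/q)\rceil$ steps, and the curvature $\kappa$ supplied by the transform lowers this cost.

### 4.3 Limits of the Statement

The original theorem does not restrict $M$. It also leaves rounding and stationarity implicit, and it infers item 4 from the requirement that $g$ keep each point in its cluster. The next proposition explains our wording on each point. It plays no part in the proof of Theorem 4.2.

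**Proposition 4.1.** *Each of the following occurs for some instance with $d=1$.*

*(a) All the assumptions hold, but (1) fails for $M=1$ and $M=2$, from every starting point.*

*(b) All the assumptions hold, but (1) with $\sum_m\lceil T_m\rceil$ in place of $T_{\rm total}$ fails for all large $M$.*

*(c) With neither projection nor stationarity, $\mathcal K_2$ is empty, so the algorithm is undefined.*

*(d) With item 4 replaced by preservation of cluster membership, (1) fails for infinitely many $M$.*

## 5. Conclusion

The linear rate of graduated descent on augmented losses follows from two observations. Centering places the global optimum in a nested sequence of balls, and each stage contracts the iterate toward the center of the current ball. This gives the inequality of Kumar et al. for every number of stages at which it is valid, together with a better asymptotic rate. Deciding which practical transforms satisfy Assumption 3-$\mathcal B$ is a separate question that we do not address.

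## A. Theoretical Analysis

### A.1 Preliminaries

#### A.1.1 Proof of Lemma 4.1

Differentiating under the integral gives $\operatorname{GradOp}(F^+,\cdot,\delta)=\nabla\hat F^+_\delta$. This map is an average of $L$-Lipschitz maps, so it is $L$-Lipschitz.

It is also continuously differentiable. For continuous $h$, cut the ball into chords parallel to the coordinate vector $\mathbf e_i$ and apply the fundamental theorem of calculus on each chord:
$$
\frac{\partial}{\partial w_i}\int_{B(w,\delta)}h=\int_{y\perp \mathbf e_i,\ \|y\|\le\delta}\big[h(w+y+s_y\mathbf e_i)-h(w+y-s_y\mathbf e_i)\big]\,dy,
$$
where $s_y=\sqrt{\delta^2-\|y\|^2}$. The right side is continuous in $w$. Apply this to each component of $\nabla F^+$.

Thus $\hat F^+_\delta$ is $C^2$, and $\sigma I\preceq\nabla^2\hat F^+_\delta\preceq LI$ on $B$. There the Jacobian $I-\eta\nabla^2\hat F^+_\delta$ of $G_\delta$ is symmetric with eigenvalues in $[0,q]$. Integrating it along the segment from $v$ to $w$ proves the lemma. $\square$

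### A.2 Convex Proofs

#### A.2.1 Proof of Theorem 4.1

The sum $F^+$ is $\sigma$-strongly convex on $\mathbb R^d$, and so is each average $\hat F^+_\delta$. By Lemma 4.1, every $G_\delta$ is $q$-Lipschitz on $\mathbb R^d$. The same then holds for their pointwise limit as $\delta\to0$, the map $w\mapsto w-\eta\nabla F^+(w)$. This map fixes $W^*$, so each step multiplies the distance to $W^*$ by at most $q$. $\square$

### A.3 Non-Convex Proofs

#### A.3.1 Proof of Theorem 4.2

For all $m\ge1$ let $z_m=w^*_{\delta_m}$, where $\delta_m=2^{1-m}\delta_1$. Smoothing is linear, so Assumption 3-$\mathcal B$ says that $z_m$ minimizes $\hat F^+_{\delta_m}$ over $\mathcal K$, that this function is $\sigma$-strongly convex on $B(z_m,3\delta_m)$, and that $\|z_m-z_{m+1}\|\le\delta_{m+1}$.

**The optimum.** Since $\delta_{m+1}=\delta_m-\delta_{m+1}$, the balls $B(z_m,\delta_m)$ are nested. Their common point is $\lim z_m$. It minimizes $F^+$ over $\mathcal K$, because $\hat F^+_\delta\to F^+$ uniformly on $\mathcal K$. So $w^*$ lies in every one of these balls. Writing $e_m=\|w_{m+1}-z_m\|$, we get
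$$
\|w_{M+1}-w^*\|\le\delta_M+e_M. \tag{3}
$$

**The iterates.** Suppose $\|w_m-z_m\|\le\frac98\delta_m$. Then $z_m\in\mathcal K_m$, and first-order optimality says that $z_m$ is a fixed point of $\Pi_mG_{\delta_m}$. The map $\Pi_m$ is nonexpansive, so by Lemma 4.1 each step multiplies the distance to $z_m$ by at most $q$. In particular the iterates stay in $B(z_m,\frac98\delta_m)$, where the lemma applies. Hence
$$
e_m\le q^{T_m}\|w_m-z_m\|=\Big(\frac{\delta_m}{4D_m}\Big)^2\|w_m-z_m\|. \tag{4}
$$

For $m=1$ we have $\|w_1-z_1\|\le\delta_1=D_1$, so $e_1\le\delta_1/16$.

Let $m\ge2$ and assume $e_{m-1}\le\delta_{m-1}/16=\delta_m/8$. The triangle inequality gives $\|w_m-z_m\|\le\frac98\delta_m$ and $\mathcal K_m\supseteq\mathcal K\cap B(z_{m-1},\frac{11}8\delta_m)$. By convexity, the last set contains the copy of $\mathcal K$ shrunk toward $z_{m-1}$ to diameter $\frac{11}8\delta_m<\delta_1$. So $D_m\ge\frac{11}8\delta_m$, and (4) closes the induction:
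$$
e_m\le\Big(\frac2{11}\Big)^2\cdot\frac98\,\delta_m<\frac{\delta_m}{26}\qquad(m\ge2). \tag{5}
$$

**The rate.** By the definition of $T_m$,
$$
P:=q^{-T_{\rm total}/2}=\prod_{m=1}^M\frac{4D_m}{\delta_m}.
$$
Since $D_m\le\min(\delta_1,3\delta_m)$, the factors are at most $4,8,12,12,\dots$ in order.

Put $a=\ln1.5/\ln6<0.2264$, so that $12^a<2$ and $384^a<3.85$. For $M\ge3$, the right side of (1) is
$$
\delta_1P^{-a}\ge\delta_1\big(384\cdot12^{M-3}\big)^{-a}\ge\frac{4}{3.85}\,\delta_M>\frac{27}{26}\,\delta_M .
$$
With (3) and (5), this proves (1).

For every $M\ge1$, (3) and $e_M\le\delta_M/16$ give the first inequality of (2). The second follows from $P^{1/\log_212}\le4^{1/3}\,2^{M-1}<1.6\cdot2^{M-1}$. $\square$

**Remark.** Strong convexity was used only on $B(z_m,\frac98\delta_m)$. The proof therefore still works if item 4 is weakened to require only that the minimizers of $\hat F^+_\delta$ lie within $\frac{15}8\delta$ of $w^*_\delta$. One then takes for $z_m$ a chain of minimizers of $\hat F^+_{\delta_m}$ supplied by item 1.

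### A.4 Counterexamples

#### A.4.1 Proof of Proposition 4.1

For parts (a)–(c), fix $0<\sigma<1$ and take $L=\eta=1$ and
$$
F^+(w)=\begin{cases}w^2/2,&w\le0,\\ \sigma w^2/2,&w\ge0,\end{cases}\qquad F=\tfrac13F^+,\qquad F_g=\tfrac23F^+ .
$$
The derivative of $\hat F^+_\delta$ is $\big(F^+(w+\delta)-F^+(w-\delta)\big)/(2\delta)$. It vanishes at $c\delta$, where $c=(1-\sqrt\sigma)/(1+\sqrt\sigma)$. On an interval $\mathcal K\ni0$ the smoothed optimum is the point of $\mathcal K$ nearest to $c\delta$. So Assumptions 1-$\mathcal A$, 3-$\mathcal A$ and 3-$\mathcal B$ hold with $\mu=\sigma/3$, $\kappa=2\sigma/3$ and $w^*=0$.

The step map is $G_\delta(w)=q\,\mathbf E\max(w+\delta u,0)$. It is a nondecreasing contraction, so it sends $w$ to a point between $w$ and $c\delta$. When $\mathcal K=[0,1]$, the optima $z_m=c\delta_m$ are stationary and the projections are never active.

**(a)** Take $\mathcal K=[0,1]$ and $\sqrt\sigma=1/199$, so $c=0.99$. Then $w_2\ge0.99-\frac1{16}>0.92$, while for $M=1$ the right side of (1) is $4^{-a}<0.731$.

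Next, $\mathcal K_2=[w_2-\frac34,1]$, so $4D_2/\delta_2\ge6$. For $M=2$ the right side of (1) is thus at most $24^{-a}=4^{-a}/1.5<0.49$. But $w_3\ge z_2=0.495$.

**(b)** Take $\mathcal K=[0,1]$ and $q=10^{-4}$. Then $0<T_m\le\ln144/\ln10^4<1$, so $\sum_m\lceil T_m\rceil=M$. The modified bound is $q^{aM/2}<0.36^M$. However,
$$
w_{M+1}\ge G_{\delta_M}(0)=q\,\delta_M/4=q\,2^{-M-1}.
$$

**(c)** Take $\mathcal K=[-1,0]$ and $\sigma$ as in (a), and omit the projection. Lemma 4.1 gives $|w_2-0.99|\le1.99/16$. Hence $w_2>\frac34$, and $\mathcal K_2=\mathcal K\cap B(w_2,\frac34)$ is empty.

**(d)** Take $\mathcal K=[0,5]$, $L=1$, $\eta=\frac12$ and $w_1>0$. Define $F^+$ by
$$
F^+(0)=(F^+)'(0)=0,\qquad (F^+)''(w)=\min(1,|w|).
$$
Let $F(w)=(w-5)^2/12$ and $F_g=F^+-F$. This arises from one data point $x\ne g(x)$ with $f(x,\cdot)=2F$ and $f(g(x),\cdot)=2F_g$. With a single cluster, $g$ trivially preserves membership.

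Each $\hat F^+_\delta$ is even and strictly convex, so its minimizer is $0$ and item 1 holds. Each $\hat F_\delta$ has minimizer $5$. If $\delta\le1$, then $(\hat F^+_\delta)''=1$ on $B(5,3\delta)$. If $\delta\ge1$, then $(\hat F^+_\delta)''\ge1-\frac1{2\delta}\ge\frac12$ everywhere. So items 2 and 3 hold with $\mu=\frac16$ and $\kappa=\frac13$, and $q=\frac34$.

For $w>0$ we have $0\le(\hat F^+_\delta)'(w)\le w\min(1,w+\delta)$. A step, projected or not, therefore multiplies $w$ by a factor between $1-\frac12\min(1,w+\delta)$ and $1$. The iterates stay in $\mathcal K$, so $\delta_m\le D_m\le3\delta_m$ and $9<T_m<18$.

Suppose (1) held for all large $M$. Then $w_m$ would tend to $0$ geometrically, and $\sum_m(w_m+\delta_m)$ would be finite. The product of all the step factors would then be positive, which contradicts $w_m\to0$. $\square$
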